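\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\CX}{\mathcal{X}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PT}{\mathbb{P}_T}
\newcommand{\PZ}{\mathbb{P}_Z}

\title{A Short Proof of the Performance Guarantees for Open-loop POMDP Simplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Open-loop POMDP Simplification}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Planning in a Partially Observable Markov Decision Process (POMDP) can be
simplified by changing what the agent sees at selected nodes of the belief tree.
Kong and Indelman showed that dropping the observation at such nodes gives a
lower bound on the optimal $Q$-function, and that replacing it by the state
gives an upper bound. We prove this theorem, for arbitrary history-dependent
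selections and general spaces, by iterating a one-step identity for the value of
a fixed policy. The proof needs no simulation of one policy by another, no
convexity, and no prior optimality principle. The same identity gives their
bounds for skipping replanning under corrected hypotheses, and small examples
show that corrections are needed.
\end{abstract}

\section{Introduction}

Partially Observable Markov Decision Processes (POMDPs) model an agent that acts
on noisy information about its state. The belief tree of a POMDP branches on
every action and every observation, so planners often work with smaller trees
whose values bound the true one.

Kong and Indelman~\cite{KI26} study two families of such trees. An adaptive
open-loop (AOL) tree omits the observation at selected steps. An adaptive
fully-observable (AFO) tree records the state in its place. Their main
result~\cite[Theorem~1]{KI26} is that the optimal $Q$-value lies between the AOL
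and AFO values, however the steps are selected.

The lower bound holds because an AOL policy can be executed in the original
POMDP. For the upper bound, \cite{KI26} argues that an AFO policy can ignore its
extra information and imitate an ordinary policy. However, an AFO history loses
the observation when it gains the state, so the two policy classes are not
nested (Example~\ref{ex:copy}). Imitation therefore takes a further argument.

We avoid this comparison of policy classes. We fix one ordinary policy and bound
its value directly by the recursion that defines the AFO value. The induction
hypothesis covers every ordinary policy at every node, so it does not matter
which continuation a lost observation would have selected.

The contributions of this paper are the following:
\begin{itemize}
\item For planning, we give a complete proof of~\cite[Theorem~1]{KI26} at full
strength. Beyond taking expectations, it uses only that a maximum is at least
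each of its terms.
\item For execution, we show that the bounds for skipping
replanning~\cite[Theorems~4 and~5]{KI26} fail as printed, and we derive
corrected versions from the same identity.
\end{itemize}
We do not treat the results of~\cite{KI26} on sampling-based solvers.

\section{Related Work}

Hauskrecht~\cite{Hauskrecht00} surveys value bounds for POMDPs, including the
two extreme trees: the unobservable approximation and QMDP~\cite{LCK95}. Here we
describe the two established routes to such bounds and what we take from them.

\paragraph{Comparison of Policy Classes.}
The closest work is~\cite{KI26}, whose upper bound already appears
in~\cite[Theorem~1]{KI24}. The imitation argument can be completed in three
steps: simulate the lost observation from the state, as in Blackwell's
comparison of experiments~\cite{Blackwell53}; remove the resulting
randomization; and identify the best AFO policy value with the AFO recursion.
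Alternatively, one can keep both the state and the observation and show that the
latter is irrelevant, in the sense of Blackwell~\cite{Blackwell64}. Bounds for
influence diagrams are built in this second way~\cite{YWH10}. Our proof of the
upper bound constructs no AFO policy and no enlarged decision problem.

\paragraph{Convexity.}
The other route establishes Bellman's equation, proves that the optimal value is
convex in the belief~\cite{Astrom69,SS73}, and then compares observation models
by an induction with Jensen's inequality~\cite{WH80}. Convexity also underlies
recent upper bounds~\cite{Krale25}. We keep only the induction. Bellman's
equation comes out as a special case of the theorem.

\paragraph{Policy Evaluation.}
Our ingredients are classical. The state-wise value of a fixed policy is the
$\alpha$-vector of Smallwood and Sondik~\cite{SS73}. Our induction is the
verification step of dynamic programming, and the reason the lost observation is
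harmless is the one behind~\cite{Blackwell64}. For the lower bound we use the
same observation as~\cite{KI26}, and also check that the recursion is attained.
The simplification lies in the upper bound, where we verify the policies of one
problem against the recursion of another.

\section{POMDP Preliminaries}

A POMDP $\langle\CX,\CA,\CZ,\PT,\PZ,r,b_0\rangle$ has state, action and
observation spaces $\CX,\CA,\CZ$, transition kernel $\PT(\cdot\mid x,a)$,
observation kernel $\PZ(\cdot\mid x)$, bounded reward $r(x,a)$ and initial
belief $b_0$. We write $r(b,a)=\int r(x,a)\,b(dx)$. Decisions are made at times
$0,\dots,L$. The spaces are standard Borel and all maps are Borel; the reader
may take the spaces to be finite.

A \emph{policy starting at time $t$} consists of a first action and, for
$t<j\le L$, a rule that chooses $a_j$ from $(x_{t+1},z_{t+1},\dots,x_j,z_j)$.
It is \emph{ordinary} if its rules use only the observations. Let $V^\pi(x)$ be
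its expected total reward over times $t,\dots,L$ when $x_t=x$, and put
$V^\pi(b)=\int V^\pi(x)\,b(dx)$. The optimal $Q$-function of the POMDP is
\begin{equation}\label{eq:qstar}
Q^{\pi^*}(b_0,a_0)=\sup\{V^\pi(b_0):\pi\text{ ordinary, starting at time $0$
with }a_0\}.
\end{equation}
Randomization only averages these values and leaves the supremum unchanged.

One step from a belief $b$ under an action $a$ draws
\begin{equation}\label{eq:step}
x\sim b,\qquad x'\sim\PT(\cdot\mid x,a),\qquad z\sim\PZ(\cdot\mid x').
\end{equation}
Let $\pi$ start at time $t<L$ with action $a$. Substituting $(x',z)$ for
$(x_{t+1},z_{t+1})$ in its rules leaves a policy $\pi'$ starting at time $t+1$,
its \emph{continuation}. If $\pi$ is ordinary, then $\pi'$ is ordinary and is
determined by $z$. Separating the first reward from the rest gives
\begin{equation}\label{eq:first}
V^\pi(b)=r(b,a)+\E\big[V^{\pi'}(x')\big].
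\end{equation}

\section{Bounds from Simplified Belief Trees}\label{sec:planning}

This section defines the simplified trees of~\cite{KI26} and states the theorem.

\subsection{Definition}

A node is a history $h$ and carries a belief $b(h)$. The root $h_0$ carries
$b_0$. A \emph{topology} $\tau$ assigns one of three modes to each pair $(h,a)$.
After drawing~\eqref{eq:step} from $b(h)$, we move to the following child.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Mode & Child $h'$ & Belief $b(h')$\\
\hline
open-loop & $(h,a)$ & law of $x'$\\
closed-loop & $(h,a,z)$ & law of $x'$ given $z$\\
fully observable & $(h,a,x')$ & point mass $\delta_{x'}$\\
\hline
\end{tabular}
\end{center}
In every mode, $b(h')$ is the conditional law of $x'$ given $h'$; we fix a Borel
version of it. An AOL topology uses the first two modes, and an AFO topology
uses the last two. The history updaters of~\cite{KI26} are the case in which the
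mode depends on $h$ alone.

As in~\cite[Section~4.1]{KI26}, the value of the tree is defined by
$Q^\tau(h,a)=r(b(h),a)$ at depth $L$ and, at smaller depths, by
\begin{equation}\label{eq:rec}
Q^\tau(h,a)=r(b(h),a)+\E\Big[\max_{a'}Q^\tau(h',a')\Big].
\end{equation}
Like~\cite{KI26}, we take the optimal actions in~\eqref{eq:rec} to exist, and we
fix a Borel choice of them. This is automatic when $\CA$ is finite. The
\emph{greedy policy from $(h,a)$} plays $a$ and then plays the chosen action at
each node it reaches.

\subsection{Performance Guarantees}

\begin{theorem}[Kong and Indelman]\label{thm:main}
For every AOL topology $\tau_L$, every AFO topology $\tau_U$, and all $b_0$ and
$a_0$,
\[
Q^{\tau_L}(h_0,a_0)\;\le\;Q^{\pi^*}(b_0,a_0)\;\le\;Q^{\tau_U}(h_0,a_0).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The outer terms are written $Q^{\pi^{\mathrm{AOL},\tau_L*}}(b_0,a_0)$ and
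$Q^{\pi^{\mathrm{AFO},\tau_U*}}(b_0,a_0)$ in~\cite{KI26}. With
$\tau=(\tau_L,\tau_U)$, they are also called $lb(\tau,b_0,a_0)$ and
$ub(\tau,b_0,a_0)$.

The proof replaces $x'$ by $b(h')$ in~\eqref{eq:first} and compares the result
with~\eqref{eq:rec}. The topology with only closed-loop steps is both AOL and
AFO, and for it the theorem is Bellman's equation. Hence it makes no difference
whether $Q^{\pi^*}$ is defined by~\eqref{eq:qstar} or by that equation.

\section{Bounds for Skipping Replanning}\label{sec:skip}

We now bound, at time $0$, the optimal $Q$-value of a planning session at time
$k\ge1$. Extend the horizon to $k+L$ and fix actions $a_{0:k}$. Let the first
$k$ steps be open-loop in $\tau_L$ and fully observable in $\tau_U$.

Executing $a_{0:k-1}$ from $b_0$ produces a random state path $x_{0:k}$; let
$p_j$ be the law of $x_j$. The AOL tree reaches a fixed node $g$ with
$b(g)=p_k$. The AFO tree reaches a node $H$ that depends on the path, with
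$b(H)=\delta_{x_k}$. The expected rewards from time $k$ onward are
\[
G_L=Q^{\tau_L}(g,a_k),\qquad G_U=\E\big[Q^{\tau_U}(H,a_k)\big].
\]
These are the two quantities $\tilde Q_{L+k}-\sum_{i<k}\E[r(b_i,a_i)]$
of~\cite[Theorem~4]{KI26}.

For a posterior $b_k$, let $lb(\tau,b_k,a_k)$ be the value of the subtree below
$g$ when its root belief is replaced by $b_k$. Define $ub(\tau,b_k,a_k)$
likewise from the subtree below $H$, provided its topology is the same for all
$H$.

Suppose that observations have likelihoods $\PZ(z\mid x)$, as masses or
densities. For $1\le j\le k$, choose a set $\bar\CZ_j\subseteq\CZ$ of allowed
observations and a set $\CX_j^R$ with $p_j(\CX_j^R)=1$, such as the states
reachable at time $j$. Let $m_j$ and $M_j$ be the infimum and supremum of
$\PZ(z\mid x)$ over $z\in\bar\CZ_j$ and $x\in\CX_j^R$.

\begin{theorem}\label{thm:skip}
Assume $0<m_j\le M_j<\infty$ for all $j$, and put $C_k=\prod_{j=1}^k m_j/M_j$.
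Assume that $V^\pi(x)\ge0$ for every state $x$ and every ordinary policy $\pi$
starting at time $k$, as holds when $r\ge0$. If $z_j\in\bar\CZ_j$ for all $j$,
then the posterior $b_k$ satisfies
\[
C_kG_L\le lb(\tau,b_k,a_k)\le Q^{\pi^*}(b_k,a_k)\le ub(\tau,b_k,a_k)\le G_U/C_k.
\]
If the topology below $H$ varies with $H$, the chain holds with the term
$ub(\tau,b_k,a_k)$ deleted.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:skip}.
\end{proof}

In particular, if $C_kG_L$ for one choice of $a_k$ is at least $G_U/C_k$ for
every other choice, then that action is optimal after all allowed observations,
and the session at time $k$ can be skipped.

The form of these bounds and the likelihood-ratio idea are
from~\cite[Theorems~4 and~5]{KI26}, the former being the case $\bar\CZ_j=\CZ$.
Our statement differs in three respects. Zero likelihoods are not excluded from
the infimum. Factor $j$ uses the states reachable at time $j$, where~\cite{KI26}
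uses those reachable at time $k$. Finally, we read the hypothesis of a positive
$Q$-function as applying to all ordinary policies.

\section{Examples}

The first example concerns the imitation argument for Theorem~\ref{thm:main}.

\begin{example}\label{ex:copy}
Take one state, $\CA=\CZ=\{0,1\}$, $r(x,a)=a$, $L=1$ and $a_0=0$, and let $z_1$
be a fair coin. The ordinary policy $a_1=z_1$ has value $1/2$. If the first step
is fully observable, every map from AFO histories to actions has value $0$ or
$1$. None of them imitates this policy.
\end{example}

The other examples account for the three differences in Theorem~\ref{thm:skip}.
In each, the state is $(i,s)$, where $i$ is a uniform bit that never changes and
$s$ is a clock running through $0,1,2,3,3,\dots$. The observation is a bit. It
equals $i$ with probability $q$ when $s=1$, and is a fair coin otherwise. All
observations are allowed.

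\begin{example}[Zero likelihoods]
Take one action, $r=1+2i$, $q=1$ and $k=L=1$. All nonzero likelihoods at $s=1$
equal $1$, so the constant of~\cite{KI26} is $1$ and both of its bounds equal
$G_L=G_U=4$. The true value is $2$ after $z_1=0$ and $6$ after $z_1=1$.
\end{example}

\begin{example}[Reachable states]
Keep this action and reward, and take $q=3/4$ and $k=L=2$. Now all likelihoods
are positive. Those at $s=2$ all equal $1/2$, so the constant of~\cite{KI26} is
again $1$ and both bounds equal $6$. The true value is $9/2$ or $15/2$,
according to $z_1$.
\end{example}

\begin{example}[Positivity]
Take $q=3/4$, $k=L=1$ and two actions, \emph{pass} and \emph{bet}. The reward is
$1$ when $s\le1$ and $21$ when $s=3$. When $s=2$, passing earns $0$, and betting
earns $60$ if $i=1$ and $-20$ if $i=0$. From any state, any action followed by a
pass earns at least $1$, so the optimal $Q$-function is positive at every
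belief. Here $C_1=1/3$ and $G_L=1+20$, so $C_1G_L=7$. After $z_1=0$, however,
the bet has mean $0$ and the true value is $1$.
\end{example}

\section{Conclusions}

The bounds of Kong and Indelman for adaptive open-loop planning follow from
evaluating a fixed policy on the simplified tree. This removes the imitation
step from the original argument and the convexity step from the classical one.
Together with Bayes' rule, the same computation gives corrected bounds for
skipping replanning.

\begin{thebibliography}{11}

\bibitem{Astrom69}
{\AA}str\"om, K.J.: Optimal control of Markov processes with incomplete
state-information II. The convexity of the loss function. J. Math. Anal. Appl.
\textbf{26}, 403--406 (1969)

\bibitem{Blackwell53}
Blackwell, D.: Equivalent comparisons of experiments. Ann. Math. Statist.
\textbf{24}, 265--272 (1953)

\bibitem{Blackwell64}
Blackwell, D.: Memoryless strategies in finite-stage dynamic programming. Ann.
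Math. Statist. \textbf{35}, 863--865 (1964)

\bibitem{Hauskrecht00}
Hauskrecht, M.: Value-function approximations for partially observable Markov
decision processes. J. Artif. Intell. Res. \textbf{13}, 33--94 (2000)

\bibitem{KI24}
Kong, D., Indelman, V.: Simplified POMDP planning with an alternative
observation space and formal performance guarantees. arXiv:2410.07630 (2024)

\bibitem{KI26}
Kong, D., Indelman, V.: Open-loop POMDP simplification and safe skipping of
replanning with formal performance guarantees. arXiv:2604.01352 (2026)

\bibitem{Krale25}
Krale, M., Koops, W., Junges, S., Sim\~ao, T.D., Jansen, N.: Tighter
value-function approximations for POMDPs. In: AAMAS (2025). arXiv:2502.06523

\bibitem{LCK95}
Littman, M.L., Cassandra, A.R., Kaelbling, L.P.: Learning policies for partially
observable environments: Scaling up. In: ICML (1995)

\bibitem{SS73}
Smallwood, R.D., Sondik, E.J.: The optimal control of partially observable
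Markov processes over a finite horizon. Oper. Res. \textbf{21}, 1071--1088
(1973)

\bibitem{WH80}
White, C.C., Harrington, D.P.: Application of Jensen's inequality to adaptive
suboptimal design. J. Optim. Theory Appl. \textbf{32}, 89--99 (1980)

\bibitem{YWH10}
Yuan, C., Wu, X., Hansen, E.A.: Solving multistage influence diagrams using
branch-and-bound search. In: UAI (2010). arXiv:1203.3531

\end{thebibliography}

\appendix
\renewcommand{\thesection}{\Roman{section}}

\begin{center}
\Large\textbf{Supplementary Material}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $h$ be a node of depth $t<L$, and let $\pi$ start at time $t$ with action
$a$. \emph{If the step $(h,a)$ is fully observable, or if $\pi'$ is determined
by $h'$, then}
\begin{equation}\label{eq:key}
V^\pi(b(h))=r(b(h),a)+\E\big[V^{\pi'}(b(h'))\big].
\end{equation}
In the first case $b(h')=\delta_{x'}$, so this is~\eqref{eq:first}. In the
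second, condition on $h'$ in~\eqref{eq:first}: then $\pi'$ is fixed and $x'$ has
law $b(h')$.

\paragraph{Upper Bound.}
For $\tau=\tau_U$, we claim that
\begin{equation}\label{eq:claim}
V^\pi(b(h))\le Q^\tau(h,a)
\end{equation}
for every node $h$ and every ordinary policy $\pi$ that starts at the depth of
$h$ with action $a$. At depth $L$ both sides equal $r(b(h),a)$. At smaller
depths~\eqref{eq:key} applies, since either the step is fully observable or $h'$
contains $z$. By backward induction,
\begin{equation}\label{eq:ind}
V^{\pi'}(b(h'))\le\max_{a'}Q^\tau(h',a')
\end{equation}
for every outcome $(x',z)$. Substituting this in~\eqref{eq:key} and
using~\eqref{eq:rec} proves the claim. Now take $h=h_0$ and the supremum over
$\pi$.

\paragraph{Lower Bound.}
In any topology $\tau$, let $\pi$ be greedy from $(h,a)$. Its continuation is
greedy from $h'$ and the maximizing action there, so~\eqref{eq:key} applies. The
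same induction now has equality in~\eqref{eq:ind}, and gives
\begin{equation}\label{eq:greedy}
V^\pi(b(h))=Q^\tau(h,a).
\end{equation}
The nodes of $\tau_L$ are computed from actions and observations, so its greedy
policy from $(h_0,a_0)$ is ordinary. Thus $Q^{\tau_L}(h_0,a_0)$ is one of the
values in~\eqref{eq:qstar}. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:skip}}\label{app:skip}

\begin{proof}
The two middle inequalities are Theorem~\ref{thm:main} at the belief $b_k$. For
the outer ones we use two facts.

First, \eqref{eq:claim} holds in any topology for a policy whose actions are
functions of the nodes it reaches below $h$. Indeed, its continuation is
determined by $h'$ and is of the same kind, so~\eqref{eq:key} and the induction
apply unchanged. This class of policies does not depend on the belief placed at
$h$.

Second, fix the allowed observations $z_{1:k}$. The weight
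$w=\prod_{j=1}^k\PZ(z_j\mid x_j)$ lies almost surely between $\prod_j m_j$ and
$\prod_j M_j$, and hence so does its mean over the state path. Bayes' rule reads
$\E[f\mid z_{1:k}]=\E[wf]/\E[w]$, so every bounded function $f\ge0$ of the state
path satisfies
\begin{equation}\label{eq:bayes}
C_k\,\E[f]\le\E[f\mid z_{1:k}]\le\E[f]/C_k.
\end{equation}

\paragraph{Lower Bound.}
Let $\pi$ be greedy from $(g,a_k)$. It is ordinary, so $V^\pi\ge0$.
By~\eqref{eq:greedy}, \eqref{eq:bayes} and the first fact, in this order,
\[
C_kG_L=C_k\,\E\big[V^\pi(x_k)\big]\le V^\pi(b_k)\le lb(\tau,b_k,a_k).
\]

\paragraph{Upper Bound.}
Put $f=Q^{\tau_U}(H,a_k)$, and let $\pi$ be an ordinary policy starting at time
$k$ with $a_k$. Since $b(H)=\delta_{x_k}$, inequality~\eqref{eq:claim} gives
$f\ge V^\pi(x_k)\ge0$. Therefore, by~\eqref{eq:bayes},
\begin{equation}\label{eq:last}
V^\pi(b_k)=\E\big[V^\pi(x_k)\mid z_{1:k}\big]\le\E[f\mid z_{1:k}]\le G_U/C_k.
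\end{equation}
Taking the supremum gives $Q^{\pi^*}(b_k,a_k)\le G_U/C_k$.

If the topology below $H$ is the same for all $H$, let $\pi$ instead be the
greedy policy of that subtree with root belief $b_k$ and first action $a_k$. The
first fact gives $V^\pi(x_k)\le f$, so~\eqref{eq:last} still holds.
By~\eqref{eq:greedy}, its left side is $ub(\tau,b_k,a_k)$. \qed
\end{proof}

\end{document}
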